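# The Price of Symmetrization for Community Detection in Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Most spectral algorithms for directed networks begin by turning the adjacency matrix into a Hermitian matrix. D-SCORE and its variants, analyzed by Wang, Liang and Ji (2020), use the singular value decomposition (SVD), which keeps two coordinates per node. We determine how far this step can be improved in the directed degree-corrected block model with weak signals. First, for every $k$ we find the exact threshold above which some Hermitian matrix with $k$ coordinates per node has an informative eigenvector. Second, with $K$ communities, such matrices need in the worst case $\Theta((K/k)^{1/3})$ times as many edges as matrices with unrestricted $k$. In particular, the best reweighted SVD can be improved by a factor of order $K^{1/3}$ and no more. Third, when degrees are independent of communities, the factor is at most two, but removing it can require $k>K/4$.

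## 1. Introduction

Citations, hyperlinks and messages form directed networks, and a basic task is to divide their nodes into communities. The directed degree-corrected block model (Directed-DCBM) gives each node one community label and two degree parameters, one for sending edges and one for receiving them.

Ji and Jin (2016) introduced D-SCORE for this model. It clusters entrywise ratios of the singular vectors of the adjacency matrix $A$. Wang, Liang and Ji (2020) proved error bounds for D-SCORE and for its row-normalized version D-SCORE$_q$. They handle the asymmetry of $A$ through $AA^T$ and $A^TA$, and contrast this with the matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ of Rohe, Qin and Yu (2016).

These two choices produce the same vectors. Other choices, such as $A+A^T$, $\mathrm{i}(A-A^T)$ and $AA^T+A^TA$, do not. All of them are obtained by giving each node $k$ coordinates and replacing each edge by a $k\times k$ matrix. We call $k$ the *width*. This paper asks how much is lost by using the SVD, and how large the width must be to avoid the loss.

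### 1.1 Contribution

We work in the weak-signal regime, where eigenvectors pass from uninformative to informative.

**An exact threshold at every width.** We define signal-to-noise ratios $\kappa_1\le\kappa_2\le\dots\le\kappa_K=\kappa$ by maximizing one quadratic form over matrices of rank at most $k$. If $\kappa_k>1$, an explicit matrix of width $k$ has an informative leading eigenvector. If $\kappa_k<1$, no matrix of width $k$ has an informative eigenvector, even if it is designed with full knowledge of the model parameters. The lower bound also covers eigenvectors inside the bulk, away from atoms of the limiting spectrum. Reweighted SVDs have their own exact threshold $\kappa_{\rm svd}$ (Theorem 1).

**The worst-case loss.** The ratio $\kappa/\kappa_k$ is the extra factor in the number of edges that width $k$ requires. Its largest value over models with $K$ communities is of order $(K/k)^{1/3}$, uniformly in $1\le k\le K$. For the SVD the order is $K^{1/3}$ (Theorem 2).

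**An obstruction caused by direction alone.** Suppose degrees are independent of communities. Then the SVD loses at most the factor $1+\cos\angle(\theta,\delta)$, where $\theta$ and $\delta$ are the two degree vectors, and this factor is attained. For symmetric connectivity matrices, width one removes the loss. For asymmetric ones, width $K/4$ may be insufficient (Theorem 3).

### 1.2 Related Work

We group earlier results by the question they answer.

*Error rates.* Jin (2015) introduced SCORE, and Jin, Ke and Luo (2018) adapted it to weak signals. Gao et al. (2018) found minimax rates for undirected degree-corrected models. These results, like those of Wang et al., concern a diverging signal-to-noise ratio.

*Choice of matrix.* Satuluri and Parthasarathy (2011) and Cucuringu et al. (2020) study particular symmetrizations. Coste and Stephan (2021) use eigenvectors of $A$ itself, a non-Hermitian method outside our class. For exact recovery in censored block models, Dhara et al. (2024) show that two matrices can succeed where one fails.

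*Spectral thresholds.* In undirected block models with equal expected degrees, matrices with scalar weights reach the Kesten–Stigum threshold (Bordenave, Lelarge and Massoulié, 2018; Dong and McKenzie, 2026). The closest work to ours concerns structured spiked matrices. Rossetti and Reeves (2023) express the threshold of approximate message passing through a linear operator, and our $\kappa$ is the analogue of their quantity. Mergny, Ko and Krzakala (2024), Bandeira et al. (2024), Yang, Sen and Lu (2026), and Du, Hu and Lepsveridze (2026) analyze matrices that attain thresholds of this kind. Our construction at $k=K$ follows the same idea. To our knowledge, the thresholds at restricted width, their matching lower bounds and the exponent $1/3$ are new.

*Tools.* Our examples use quantum expanders to keep a maximizer away from low rank, as in Pisier (2014) and Aharonov et al. (2014). The proof of Proposition 6 adapts a moment argument of Pisier. Proposition 4 is the usual Gaussian rank reduction (Barvinok, 2002).

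## 2. Network Models

### 2.1 Directed-DCBM

There are $n$ nodes. Node $i$ has a community $c_i\in[K]$ and a *degree class* $t_i\in[m]$. The classes have distinct pairs of positive degree parameters $(\theta_t,\delta_t)$. The entries of $A$ are independent Bernoulli variables with

$$
\mathbb P(A_{ij}=1)=\frac dn\,\theta_{t_i}B(c_i,c_j)\,\delta_{t_j}.
$$

Let $n_{ta}$ be the number of nodes in class $t$ and community $a$.

When $d\gg\log n$, the in-degrees and out-degrees reveal all the classes with high probability. We therefore treat the classes as known. The task is to separate communities within a class.

For a unit vector $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb C^k$, define the *overlap*

$$
\operatorname{ov}(x)=\sum_{t,a}n_{ta}\|\bar x_{ta}-\bar x_t\|^2\in[0,1].
$$

Here $\bar x_{ta}$ is the average of $x_i$ over class $t$ and community $a$, and $\bar x_t$ is its average over class $t$. The overlap is the between-community sum of squares after adjusting for degrees.

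### 2.2 Notations

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\operatorname{Im}G=(G-G^*)/2\mathrm i$. For families of matrices $X=(X_t)_{t\in[m]}$ and class proportions $\mu_t$, put

$$
\langle X,Y\rangle=\sum_t\mu_t\operatorname{tr}(X_t^*Y_t),\qquad \|X\|_\mu^2=\langle X,X\rangle .
$$

The same notation applies to families of scalars. Products and inequalities of families are taken class by class.

For an array of matrices $M=(M_{st})_{s,t\in[m]}$, write $M^+_{st}=M_{st}$ and $M^-_{st}=M_{ts}^*$. Define

$$
\Phi_M^\pm(X)_s=\sum_t\mu_tM^\pm_{st}X_t(M^\pm_{st})^*,\qquad \Phi_M=\Phi_M^++\Phi_M^- .
$$

The map $\Phi_M$ is self-adjoint and preserves positive semidefiniteness. For Hermitian $X$ we have $|\langle X,\Phi_MX\rangle|\le\langle |X|,\Phi_M|X|\rangle$. Hence $\|\Phi_M\|$ is an eigenvalue with a positive semidefinite eigenvector.

### 2.3 Assumptions

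The parameters $K,m,\theta_t,\delta_t$ and the width $k$ are fixed as $n\to\infty$. The following assumptions hold throughout.

**Assumption 1.** We have $\log^4n\ll d\ll n$ and $n_{ta}/n\to\mu_t\pi_t(a)$, where $\mu_t>0$ and $\pi_t$ is a probability vector. Every community has positive limiting proportion, and $n_{ta}=0$ whenever $\pi_t(a)=0$.

**Assumption 2.** We have $\sqrt d\,(B-\mathbf 1\mathbf 1^T)\to F$, where $F\pi_t=F^T\pi_t=0$ for every $t$.

The last condition ensures that counting a node's edges to or from each class does not already solve the problem.

Our degree parameters satisfy the degree assumptions of Wang et al. Moreover, $B$ is positive, and it can be made nonsingular without changing $F$. The essential difference is that they keep $B$ fixed, whereas we let it vary so that the signal-to-noise ratio stays finite.

Put $\Pi_t=\operatorname{diag}(\pi_t)$ and

$$
P_{st}=\sqrt{\theta_s\delta_t}\;\Pi_s^{1/2}F\,\Pi_t^{1/2}.
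$$

Our signal-to-noise ratios are

$$
\kappa_k=\max\big\{\langle X,\Phi_PX\rangle:\ X_t\succeq0,\ \operatorname{rank}X_t\le k,\ \|X\|_\mu=1\big\},\tag{1}
$$

$$
\kappa_{\rm svd}=\max\Big\{\sum_{s,t}\mu_s\mu_t|u_s^*P_{st}v_t|^2:\ \sum_t\mu_t\|u_t\|^4=\sum_t\mu_t\|v_t\|^4=1\Big\},\tag{2}
$$

where $X_t\in\mathbb C^{K\times K}$ and $u_t,v_t\in\mathbb C^K$. For $k\ge K$, the value $\kappa_k$ equals $\kappa:=\|\Phi_P\|$.

Multiplying $d$ by a constant, with $B$ unchanged, multiplies all these quantities by that constant. Their ratios therefore compare numbers of edges.

## 3. Algorithms

Write $\tilde A_{ij}=A_{ij}/\sqrt{d\,\theta_{t_i}\delta_{t_j}}$. The following template defines the methods we study.

> **Algorithm 1: Symmetrization of width $k$**
>
> **Input:** Complex $k\times k$ weights $M_{st}$, diagonal blocks $N_t=N_t^*$, and offsets $\Delta_{st}=\Delta_{ts}^*$.
>
> Form the Hermitian $nk\times nk$ matrix with blocks
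> $$H_{ij}=\tilde A_{ij}M_{t_it_j}+\tilde A_{ji}M_{t_jt_i}^*+\mathbf 1_{\{i=j\}}N_{t_i}+\Delta_{t_it_j}.$$
>
> **Output:** Eigenvectors of $H$.

The matrices $M_{st}$ and $N_t$ do not depend on $n$, but may depend on all limiting model parameters. The offsets are unrestricted and may depend on $n$ and on the data. Both centered and uncentered adjacency matrices are thus allowed.

Width one includes $zA+\bar zA^T$ for every $z\in\mathbb C$. Width three includes the Hermitian dilation of $[A,A^T]$, which gives the eigenvectors of $AA^T+A^TA$.

An *SVD method* outputs singular vectors of a matrix with entries $w_{t_it_j}\tilde A_{ij}+\Delta_{t_it_j}$, with fixed complex weights and arbitrary scalar offsets. It has width two. D-SCORE and D-SCORE$_q$ begin with the choice $w_{st}=\sqrt{\theta_s\delta_t}$ and zero offsets.

The next algorithm is a matrix-valued regularized Laplacian.

> **Algorithm 2: Optimal symmetrization of width $k$**
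>
> **Input:** The adjacency matrix, and model parameters with $\kappa_k>1$.
>
> 1. Take a maximizer $X$ in (1). Let $U_t$ be a $K\times k$ matrix whose nonzero columns form an orthonormal basis of the range of $X_t$. Put $\hat P_{st}=U_s^*P_{st}U_t$.
> 2. Choose $1/\kappa_k<\alpha<1/\sqrt{\kappa_k}$. Put $M^0_{st}=\alpha\overline{\hat P_{st}}$ and $\Lambda=I+\Phi_{M^0}(I)$.
> 3. Run Algorithm 1 with $M_{st}=\Lambda_s^{-1/2}M^0_{st}\Lambda_t^{-1/2}$ and $N_t=0$. Use the offsets that replace $\tilde A_{ij}$ by $\tilde A_{ij}-\sqrt{d\,\theta_{t_i}\delta_{t_j}}/n$.
>
> **Output:** A unit eigenvector for the largest eigenvalue.

## 4. Main Results

### 4.1 The Threshold at Each Width

The argument has three steps. Proposition 1 describes how the overlap is distributed along the spectrum. Proposition 2 shows that, below the threshold, it is spread out like the eigenvalues themselves. Proposition 3 shows that, above the threshold, part of it leaves the bulk.

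For an orthonormal eigenbasis $(x_j)$ of $H$ with eigenvalues $\lambda_j$, define a measure on $\mathbb R$ by

$$
\omega_n(\mathcal I)=\sum_{j:\lambda_j\in\mathcal I}\operatorname{ov}(x_j).
$$

It does not depend on the choice of eigenbasis.

**Proposition 1.** *For every symmetrization, the empirical eigenvalue distribution and $\omega_n$ converge weakly in probability to deterministic measures $\nu$ and $\omega$, respectively.*

*Proof.* Appendix A.1.

**Proposition 2.** *If $\kappa_k<1$, there is a finite constant $C$ such that $\omega\le C\nu$ for every symmetrization of width $k$.*

*Proof.* Appendix A.2.

**Proposition 3.** *If $\kappa_k>1$, the matrix in Algorithm 2 satisfies $\nu((1,\infty))=0$ and $\omega((1,\infty))>0$.*

*Proof.* Appendix A.3.

**Theorem 1 (Exact thresholds).**

*(a) If $\kappa_k>1$, there is $c>0$ such that, with probability tending to one, the output of Algorithm 2 has eigenvalue at least $\max\operatorname{supp}\nu+c$ and overlap at least $c$.*

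*(b) Suppose $\kappa_k<1$. Fix a symmetrization of width $k$ and $\varepsilon>0$. Among unit eigenvectors whose eigenvalues are at distance at least $\varepsilon$ from all atoms of $\nu$, the largest overlap tends to zero in probability.*

*(c) If $\kappa_{\rm svd}>1$, some SVD method satisfies the conclusion of (a). If $\kappa_{\rm svd}<1$, every SVD method satisfies the conclusion of (b). For these methods the only possible atom is zero.*

*Proof.* Appendix A.4.

Atoms must be excluded in (b), since every vector is an eigenvector of $H=0$. The exclusion does not affect the vectors used by the six spectral algorithms compared by Wang et al.

**Corollary 1.** *If $\kappa_{\rm svd}<1$, the $K$ leading left and right singular vectors of $A$ have overlap tending to zero in probability. The same holds for the regularized Laplacian with regularizer equal to the average degree.*

*Proof.* Appendix A.5.

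### 4.2 The Worst-Case Loss

For $X\succeq0$, define

$$
\ell(X)=\Big(\sum_t\mu_t(\operatorname{tr}X_t)^2\Big)^{1/2}.
$$

When $\|X\|_\mu=1$, the number $\ell(X)^2$ is an effective rank. Proposition 4 shows that a small width suffices when the leading eigenvector of $\Phi_P$ has small effective rank. Proposition 5 shows that a large effective rank forces a good SVD method to exist. Proposition 6 provides an example where the two bounds meet.

**Proposition 4.** *For every $X\succeq0$,*

$$
\langle X,\Phi_PX\rangle\le\kappa_k\big(\|X\|_\mu^2+\ell(X)^2/k\big).
$$

*Moreover, $\kappa_1/2\le\kappa_{\rm svd}\le4\kappa_1$.*

*Proof.* Appendix B.1.

**Proposition 5.** *For every $X\succeq0$,*

$$
\ell(\Phi_PX)\le2\sqrt K\,\kappa_{\rm svd}\|X\|_\mu .
$$

*Proof.* Appendix B.2.

**Proposition 6.** *There is an absolute constant $C$ with the following property. For all positive integers $m,r$ with $m\le r^2$, there are real $r\times r$ matrices $(G_{st})_{s,t\in[m]}$ such that all Hermitian $X_1,\dots,X_m$ satisfy*

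$$
\Big|\sum_{s,t}\operatorname{tr}(X_sG_{st}X_tG_{st}^T)-\Big(\sum_t\operatorname{tr}X_t\Big)^2\Big|\le Cr\sqrt m\sum_t\|X_t\|_F^2 .
$$

*Proof.* Appendix B.3.

**Theorem 2 (Cube-root law).** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $1\le k\le K$,*

$$
c\Big(\frac Kk\Big)^{1/3}\le\sup\frac{\kappa}{\kappa_k}\le1+4\Big(\frac Kk\Big)^{1/3},
\qquad
cK^{1/3}\le\sup\frac{\kappa}{\kappa_{\rm svd}}\le2+2K^{1/3}.
$$

*The suprema range over all models of Section 2 with $K$ communities and $\kappa>0$.*

*Proof.* Appendix B.4.

The upper bounds do not depend on the number of degree classes, on the amount of heterogeneity, or on how degrees depend on communities. The lower bounds need only degree parameters in $[1,2]$.

To interpret the second inequality, rescale the example so that $\kappa=2$. Algorithm 2 with width $K$ then succeeds. For large $K$, every SVD method still fails after the number of edges is multiplied by a small constant times $K^{1/3}$.

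### 4.3 Degrees Independent of Communities

Now suppose $\pi_t=\pi$ for all $t$. Then $P_{st}=\sqrt{\theta_s\delta_t}\,P_0$, where $P_0=\Pi^{1/2}F\Pi^{1/2}$ and $\Pi=\operatorname{diag}(\pi)$. Put

$$
\rho=1+\frac{\langle\theta,\delta\rangle}{\|\theta\|_\mu\|\delta\|_\mu}\in(1,2].
$$

**Theorem 3 (The effect of direction).** *Suppose $\pi_t=\pi$ for all $t$.*

*(a) We have $\kappa_{\rm svd}=\|\theta\|_\mu\|\delta\|_\mu\|P_0\|^2$ and $\kappa\le\rho\,\kappa_{\rm svd}$.*

*(b) If $P_0$ is normal, then $\kappa_1=\kappa=\rho\,\kappa_{\rm svd}$. This includes every symmetric $B$ and every model with $K=2$.*

*(c) There are an absolute constant $K_0$ and a number $\varepsilon(\rho)>0$ with the following property. For every $K\ge K_0$ and every $\mu,\theta,\delta,\pi$, some $F\ne0$ satisfies*

$$
\kappa_k\le(1-\varepsilon(\rho))\,\kappa\qquad\text{for all }k\le K/4 .
$$

*Proof.* Appendix C.

Part (c) holds even when all expected degrees are equal. Its constant is small, and we have not optimized it.

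In the setting of (a), the optimal SVD method constructed in Appendix A.4 is the centered regularized Laplacian built from expected degrees. It works for any regularizer $\tau$ such that $\tau/(d\|\theta\|_\mu\|\delta\|_\mu)$ is a constant in $(1,\kappa_{\rm svd})$. Near the threshold this regularizer is close to the top singular value of $\mathbb EA$, whereas Wang et al. use the average degree. Dall'Amico, Couillet and Tremblay (2021) give a related prescription for undirected networks.

## 5. Examples

The table gives three small models with $\theta=\delta=1$. In each, $P_0$ is described on the orthogonal complement of $\sqrt\pi$.

| $K$ | $P_0$ | $\kappa_{\rm svd}$ | $\kappa_1$ | $\kappa$ |
|---|---|---|---|---|
| 2 | $(1)$ | $1$ | $2$ | $2$ |
| 3 | nilpotent Jordan block of order 2 | $1$ | $1/2$ | $1$ |
| 4 | nilpotent Jordan block of order 3 | $1$ | $1$ | $\sqrt2$ |

Here $\kappa_1=2\max_{\|\xi\|=1}|\xi^*P_0\xi|^2$. The values of $\kappa$ come from the positive definite eigenvectors $1$, $I$ and $\operatorname{diag}(1,\sqrt2,1)$ of $\Phi_P$. Width one is optimal in the first model, the SVD is optimal in the second, and neither is optimal in the third.

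## 6. Conclusion

The SVD step of D-SCORE, after optimal reweighting, can be improved by a factor of order $K^{1/3}$ in the number of edges and no more. Every other fixed width has the same worst-case order of loss.

These results concern the overlap of eigenvectors, with diverging degrees and finitely many degree values. They are not lower bounds for arbitrary algorithms, and they do not conflict with consistency for fixed $B$. We have not treated bounded degrees or the critical case $\kappa_k=1$.

## Appendix A. Proof of Theorem 1 (Exact Thresholds)

In class $t$, discard the coordinates $a$ with $\pi_t(a)=0$. The matrices $P_{st}$ and $P_{ts}$ vanish in those coordinates.

Let $J_t$ have real orthonormal columns spanning the indicators of the communities within class $t$. Choose it within $o(1)$ of the matrix of normalized indicators, and so that $J_t\sqrt{\pi_t}$ is the normalized indicator of the class. Put

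$$
J=(I_k\otimes J_1,\dots,I_k\otimes J_m),\qquad Q=\bigoplus_tI_k\otimes\big(I-\sqrt{\pi_t}\sqrt{\pi_t}^{\,T}\big).
$$

Then $J$ is an isometry with entries $O(n^{-1/2})$, and $\operatorname{ov}(x)=\|QJ^*x\|^2$. We identify a family $(G_t)$ of $k\times k$ matrices with $\bigoplus_tG_t\otimes I$, which commutes with $Q$.

Let $Y=\tilde A-\mathbb E\tilde A$. Set $W_{ij}=Y_{ij}M_{t_it_j}+Y_{ji}M^*_{t_jt_i}$ for $i\ne j$, and $W_{ii}=0$. Put $H_0=W+\operatorname{diag}(N_{t_i})$. Assumptions 1 and 2 give

$$
H=H_0+J(S+\Delta')J^*+E,\qquad S_{st}=\sqrt{\mu_s\mu_t}\sum_{e=\pm}M^e_{st}\otimes P^e_{st}.\tag{3}
$$

Here $\|E\|=o(1)$. The Hermitian matrix $\Delta'$ collects the terms that are constant on pairs of classes, so $Q\Delta'=0$. Assumption 2 also gives $S=QSQ$.

We use three lemmas. The first is a standard Wigner-type law, proved in Appendix A.6.

**Lemma A.1.** *There are compactly supported positive matrix-valued measures $\nu_t$ of total mass $I_k$ whose transforms $G_t(z)=\int(x-z)^{-1}d\nu_t(x)$ satisfy*

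$$
G^{-1}=N-z-\Phi_M(G),\qquad \operatorname{Im}z>0.\tag{4}
$$

*In probability, $J^*(H_0-z)^{-1}J\to G(z)$, and the empirical eigenvalue distribution of $H_0$ converges to $\nu=k^{-1}\sum_t\mu_t\operatorname{tr}\nu_t$.*

**Lemma A.2** (Helton, Rashidi Far and Speicher, 2007). *For $\operatorname{Im}z>0$, equation (4) has exactly one solution with $\operatorname{Im}G\succ0$.*

**Lemma A.3** (Brailovskaya and van Handel, 2024, Section 2.3, combined with Lehner, 1999). *Let $W$ be a sum of independent centered Hermitian $q\times q$ matrices, each of norm at most $b$. Put $\sigma^2=\|\mathbb EW^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. For an absolute constant $C$ and every $u\ge0$, with probability at least $1-2qe^{-u}$,*

$$
\|W\|\le\inf_{Z\succ0}\|Z^{-1}+\mathbb E[WZW]\|+C\big(\sqrt{v\sigma}\log^{3/4}q+v\sqrt u+b^{1/3}\sigma^{2/3}u^{2/3}+bu\big).
$$

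For our $W$ we have $\sigma=O(1)$, $v=O(n^{-1/2})$ and $b=O(d^{-1/2})$. With $u=2\log q$, the error term tends to zero because $d\gg\log^4n$.

### A.1 Proof of Proposition 1

Perturbations of bounded rank or vanishing norm do not change the limiting eigenvalue distribution. This proves convergence to $\nu$.

Fix $z$ with $\eta=\operatorname{Im}z>0$, and let $G_n=J^*(H_0+E-z)^{-1}J$. Then $G_n\to G$ in probability. The resolvent identity gives

$$
J^*(H-z)^{-1}J=(G_n^{-1}+S+\Delta')^{-1}.
$$

Since $\operatorname{Im}G_n\succeq\eta G_nG_n^*$, we have $\operatorname{Im}G_n^{-1}\preceq-\eta I$, and the same holds for $G^{-1}$. Therefore, uniformly in $\Delta'$,

$$
\|(G_n^{-1}+S+\Delta')^{-1}-(G^{-1}+S+\Delta')^{-1}\|\le\eta^{-2}\|G_n^{-1}-G^{-1}\|\to0 .
$$

The matrices $G,S,\Delta'$ commute with $Q$, and $Q\Delta'=0$. Hence

$$
QJ^*(H-z)^{-1}JQ\to QR(z)Q,\qquad R=(G^{-1}+S)^{-1}.\tag{5}
$$

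The left side is the Stieltjes transform of a positive matrix-valued measure with total mass $Q$ and trace $\omega_n$. No mass is lost in the limit, because $-zR(z)\to I$ as $z\to\mathrm i\infty$. These measures therefore converge weakly in probability. The trace $\omega$ of their limit has transform $\operatorname{tr}QRQ$. ∎

The proof also applies to any random Hermitian $E$ with $\|E\|\to0$ in probability.

### A.2 Proof of Proposition 2

Fix $z$ with $\eta=\operatorname{Im}z>0$, and put $L=(\operatorname{Im}G)^{1/2}\succ0$. Taking imaginary parts in (4) gives

$$
L^2=G\big(\eta+\Phi_M(L^2)\big)G^*.\tag{6}
$$

Thus the matrices $a^e_{st}=L_s^{-1}G_sM^e_{st}L_t$ satisfy

$$
\sum_{e,t}\mu_ta^e_{st}(a^e_{st})^*\preceq I\qquad\text{for every }s.\tag{7}
$$

Let $T=L^{-1}GSL$. Its blocks are $\sqrt{\mu_s\mu_t}\sum_ea^e_{st}\otimes P^e_{st}$. By (7), $\|T\|$ is bounded independently of $z$, $M$ and $N$.

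We claim that every eigenvalue $\lambda$ of $T$ satisfies $|\lambda|^2\le\kappa_k$. Write the blocks of an eigenvector as $\sqrt{\mu_t}V_t$, where $V_t$ is a matrix with $k$ rows. The eigenvalue equation reads

$$
\lambda V_s=\sum_{e,t}\big(\sqrt{\mu_t}\,a^e_{st}\big)\big(\sqrt{\mu_t}\,V_t(P^e_{st})^T\big).
$$

The right side is a block row times a block column, and the row is a contraction by (7). With $X_t=V_t^*V_t$, it follows that

$$
|\lambda|^2X\preceq\Phi_P(X).
$$

Each $X_t$ is positive semidefinite and has rank at most $k$. Taking the inner product with $X$ proves the claim.

Consequently $|\det(I+T)|\ge(1-\sqrt{\kappa_k})^{mkK}$. Since $\|T\|$ is bounded, Cramer's rule gives $\|(I+T)^{-1}\|\le C_1$, again uniformly.

Now $R=(I+GS)^{-1}G$ and $\operatorname{Im}R=-R(\operatorname{Im}G^{-1})R^*$. Therefore

$$
\operatorname{Im}R=(I+GS)^{-1}L^2\big((I+GS)^{-1}\big)^*=L(I+T)^{-1}\big((I+T)^{-1}\big)^*L\preceq C_1^2\operatorname{Im}G .
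$$

Taking traces and applying Stieltjes inversion gives $\omega\le C\nu$. ∎

### A.3 Proof of Proposition 3

For $Z\succeq0$, the family $UZU^*$ has ranks at most $k$ and norm at most $\|Z\|_\mu$. Hence

$$
\langle Z,\Phi_{\hat P}Z\rangle=\langle UZU^*,\Phi_P(UZU^*)\rangle\le\kappa_k\|Z\|_\mu^2,
$$

with equality at $Z=U^*XU$. Thus $\|\Phi_{\hat P}\|=\kappa_k$.

Define $S^0$ by (3) with $M^0$ in place of $M$, so that $S=\Lambda^{-1/2}S^0\Lambda^{-1/2}$. Compress $S^0$ by the contraction $\bigoplus_tI_k\otimes U_t$. The result has blocks $\alpha\sqrt{\mu_s\mu_t}\sum_e\overline{\hat P^e_{st}}\otimes\hat P^e_{st}$, so it is the matrix of $\alpha\Phi_{\hat P}$ in orthonormal coordinates. We obtain

$$
\|\Phi_{M^0}\|=\alpha^2\kappa_k<1,\qquad\lambda_{\max}(S^0)\ge\alpha\kappa_k>1.\tag{8}
$$

The definition of $\Lambda$ gives $\Lambda^{-1}+\Phi_M(\Lambda)=I$. Applying Lemma A.3 with $Z=\operatorname{diag}(\Lambda_{t_i})$ yields

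$$
\|H_0\|\le1+o_{\mathbb P}(1).\tag{9}
$$

In particular, $\nu((1,\infty))=0$.

Substitute $G=-\Lambda^{1/2}Z\Lambda^{1/2}$ in (4). The equation becomes

$$
Z^{-1}+\Phi_{M^0}(Z)=z\Lambda .
$$

It is solved by $Z=I$ at $z=1$. By (8) and the implicit function theorem, this solution extends analytically to a neighborhood of $1$, with

$$
Z'(1)=-\sum_{j\ge0}(\Phi_{M^0})^j(\Lambda)\prec0 .
$$

The corresponding $G(1+\mathrm i\eta)$ has positive definite imaginary part for small $\eta>0$. By Lemma A.2 and analytic continuation, it agrees with the $G$ of Lemma A.1 on an upper half-disc centered at $1$.

Suppose $\omega((1,\infty))=0$. Then the limiting matrix-valued measure in (5) is supported on $(-\infty,1]$. On the range of $Q$, its transform $R(z)$ is therefore negative definite for real $z>1$. So is its inverse, which for $z$ near $1$ equals

$$
\Lambda^{-1/2}\big(S^0-Z(z)^{-1}\big)\Lambda^{-1/2}.
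$$

Letting $z\downarrow1$ and using $S^0=QS^0Q$ gives $S^0\preceq I$. This contradicts (8). ∎

### A.4 Proof of Theorem 1

**(a)** By Propositions 1 and 3, there is $c_1>0$ such that $\lambda_{\max}(H)\ge1+c_1$ with probability tending to one. In Algorithm 2 we have $\Delta'=0$. For a leading unit eigenvector $x$, equations (3) and (9) then give

$$
1+c_1\le x^*Hx\le1+\|S\|\operatorname{ov}(x)+o_{\mathbb P}(1).
$$

**(b)** A unit eigenvector with eigenvalue $\lambda$ has overlap at most $\omega_n(\{\lambda\})$. It suffices to argue along subsequences on which $\omega_n\to\omega$ almost surely.

Suppose $\omega_n(\{\lambda_n\})\ge c>0$ infinitely often, with $\lambda_n$ at distance at least $\varepsilon$ from the atoms of $\nu$. By tightness, these $\lambda_n$ have a finite limit point $\lambda$. Weak convergence gives $\omega(\{\lambda\})\ge c$, whereas $\nu(\{\lambda\})=0$. This contradicts Proposition 2.

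**(c)** Replace each node by a sender copy and a receiver copy. There are now $2m$ classes, and both copies of class $t$ have weight $\mu_t$. Keep $P_{st}$ from sender class $s$ to receiver class $t$, and set all other blocks to zero.

The Hermitian dilation of an SVD method is a symmetrization of width one of this network, with $N=0$ and with $M$ supported on sender–receiver pairs. Algorithm 2 produces weights with the same support.

The preceding proofs use only entries for which $M_{st}\ne0$. They use $\sum_t\mu_t=1$ only to normalize $\nu$. They therefore apply here, with $\kappa_1$ replaced by

$$
\max\Big\{2\sum_{s,t}\mu_s\mu_t|u_s^*P_{st}v_t|^2:\ \sum_t\mu_t\big(\|u_t\|^4+\|v_t\|^4\big)=1\Big\}.
$$

The best division of the constraint between $u$ and $v$ is the equal one, so this value is $\kappa_{\rm svd}$.

For the atoms we use an argument of Ajanki, Erdős and Krüger (2019). The $G_s$ are now scalars, and (4) reads

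$$
-zG_s=1+\sum_t\mu_tG_s\sigma_{st}G_t,\qquad\sigma_{st}=\sum_e|M^e_{st}|^2 .
$$

By (6), the symmetric nonnegative kernel $|G_s|\sigma_{st}|G_t|$ maps the positive vector $\operatorname{Im}G/|G|$ to a smaller vector. Its norm on $L^2(\mu)$ is therefore at most one. Hence $|z|\|G\|_\mu\le2\|\mathbf 1\|_\mu$, which excludes nonzero atoms. ∎

### A.5 Proof of Corollary 1

For $A/\sqrt d$, the measure $\nu$ has positive second moment. The $K$ leading singular values thus stay away from zero, and Theorem 1(c) applies.

The regularized Laplacian, multiplied by $\sqrt d$, has the form $\hat D_1(A/\sqrt d)\hat D_2$. By Chernoff's bound, the diagonal matrices $\hat D_j$ are within $o_{\mathbb P}(1)$ of positive diagonal matrices $D_j$ that are constant on classes. Write

$$
A_{ij}/\sqrt d=\sqrt d\,\theta_{t_i}\delta_{t_j}/n+A'_{ij}.
$$

Lemma A.3 gives $\|A'\|=O_{\mathbb P}(1)$.

The scaled Laplacian is therefore $D_1A'D_2+o_{\mathbb P}(1)$ plus a rank-one matrix whose singular vectors are within $o_{\mathbb P}(1)$ of vectors constant on classes. Multiply on each side by an orthogonal matrix within $o_{\mathbb P}(1)$ of $I$ to make these two vectors exactly constant on classes. The rank-one term then becomes an offset, and all singular vectors move by $o_{\mathbb P}(1)$. The remaining error is covered by the remark ending Appendix A.1. ∎

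### A.6 Proof of Lemma A.1

The blocks $W_{ij}$ are centered and independent over unordered pairs. For $t_i=s$, $t_j=t$, fixed $Z$ and fixed $p\ge2$,

$$
\mathbb E[W_{ij}ZW_{ji}]=\frac1n\sum_eM^e_{st}Z(M^e_{st})^*+o(1/n),\qquad\mathbb E\|W_{ij}\|^p=O(n^{-1}d^{1-p/2}).
$$

Expand $J^*H_0^pJ$ over walks of length $p$, where a step that stays at $i$ has weight $N_{t_i}$. A walk has zero expectation unless every pair it crosses is crossed at least twice. Walks with $v$ vertices, $h$ distinct pairs and $q$ moving steps contribute $O(n^{v-1-h}d^{h-q/2})$.

Since $v\le h+1$ and $q\ge2h$, only walks on trees that cross each edge exactly twice survive. Such walks are closed. Decomposing them at the first return shows that $\mathbb E[J^*H_0^pJ]\to\Theta^{(p)}$, where

$$
\Theta^{(0)}=I,\qquad \Theta^{(p)}=N\Theta^{(p-1)}+\sum_{a+b=p-2}\Phi_M(\Theta^{(a)})\,\Theta^{(b)} .
$$

Two walks have nonzero covariance only if they share a pair and together cross every pair at least twice. Their union is connected, so each entry has variance $O(1/n)$. The same count applies to $n^{-1}\operatorname{tr}H_0^p$.

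The recursion gives $\|\Theta^{(p)}\|\le C^p$. These moments therefore determine compactly supported measures, and moment convergence implies weak convergence. Summing $G=-\sum_p\Theta^{(p)}z^{-p-1}$ gives (4) for large $|z|$. Analytic continuation extends it to the upper half-plane. ∎

## Appendix B. Proof of Theorem 2 (Cube-Root Law)

### B.1 Proof of Proposition 4

Let $\hat X_t=k^{-1}\sum_{j=1}^kg_{tj}g_{tj}^*$, where the $g_{tj}$ are independent circular complex Gaussian vectors with covariance $X_t$. Wick's formula gives

$$
\mathbb E\|\hat X\|_\mu^2=\|X\|_\mu^2+\ell(X)^2/k,
$$

$$
\mathbb E\operatorname{tr}(\hat X_sP_{st}\hat X_tP_{st}^T)=\operatorname{tr}(X_sP_{st}X_tP_{st}^T)+\mathbf 1_{\{s=t\}}|\operatorname{tr}(P_{ss}X_s)|^2/k .
$$

Taking expectations in $\langle\hat X,\Phi_P\hat X\rangle\le\kappa_k\|\hat X\|_\mu^2$ proves the first claim.

Setting $u=v$ in (2) gives $\kappa_1\le2\kappa_{\rm svd}$. For the other direction, take maximizers in (2) and put $X_t=u_tu_t^*+v_tv_t^*$. Then $\|X\|_\mu\le2$, $\ell(X)\le2$ and $\langle X,\Phi_PX\rangle\ge2\kappa_{\rm svd}$. The first claim with $k=1$ gives $2\kappa_{\rm svd}\le8\kappa_1$. ∎

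### B.2 Proof of Proposition 5

By symmetry and the triangle inequality, it suffices to show $\ell(\Phi_P^+X)\le\sqrt K\kappa_{\rm svd}\|X\|_\mu$.

Write $D_s=\theta_s\Pi_s$ and $D'_t=\delta_t\Pi_t$, so that $P_{st}=D_s^{1/2}FD_t'^{1/2}$. Choose $y_s\ge0$ with $\|y\|_\mu=1$ and

$$
\ell(\Phi_P^+X)=\sum_s\mu_sy_s\operatorname{tr}(\Phi_P^+X)_s .
$$

Define

$$
D=\sum_s\mu_sy_sD_s,\qquad V=F^TDF,\qquad\Gamma_{ab}=\sum_t\mu_t(D'_t)_{aa}(D'_t)_{bb}\ge0,
$$

and put $w^2=\sum_{a,b}\Gamma_{ab}V_{ab}^2$. The Cauchy–Schwarz inequality gives

$$
\ell(\Phi_P^+X)=\sum_t\mu_t\operatorname{tr}\big(X_tD_t'^{1/2}VD_t'^{1/2}\big)\le w\|X\|_\mu .
$$

It remains to prove $\kappa_{\rm svd}\ge w/\sqrt K$, and we may assume $w>0$.

Choose a community $a$ with $\sum_b\Gamma_{ab}V_{ab}^2\ge w^2/K$. Since $V\succeq0$, we have $V_{aa}>0$. Put

$$
h=Fe_a/\sqrt{V_{aa}},\qquad f=F^TDh=Ve_a/\sqrt{V_{aa}},\qquad v_t=D_t'^{1/2}f .
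$$

Then $h^TDh=1$ and $f_af_b=V_{ab}$. Keeping one row of a sum of nonnegative terms gives

$$
\sum_t\mu_t\|v_t\|^4=\sum_{b,b'}\Gamma_{bb'}f_b^2f_{b'}^2\ge\sum_b\Gamma_{ab}V_{ab}^2\ge w^2/K.\tag{10}
$$

Let $u_s$ have length $\sqrt{y_s}$ and the direction of $D_s^{1/2}h$, with any direction if that vector is zero. Put $\beta_s=\sqrt{y_s}\,\|D_s^{1/2}h\|$. Then $\sum_s\mu_s\|u_s\|^4=1$, $\|\beta\|_\mu=1$, and

$$
\sum_s\mu_s\beta_su_s^*P_{st}v_t=h^TDFD'_tf=\|v_t\|^2 .
$$

By Cauchy–Schwarz, $\sum_s\mu_s|u_s^*P_{st}v_t|^2\ge\|v_t\|^4$. Sum over $t$ with weights $\mu_t$ and normalize $v$ as in (2). This gives

$$
\kappa_{\rm svd}\ge\Big(\sum_t\mu_t\|v_t\|^4\Big)^{1/2},
$$

and (10) completes the proof. ∎

### B.3 Proof of Proposition 6

Let $G=(G_{st})$ be an $mr\times mr$ matrix of independent standard real Gaussians. Let $\mathcal T$ have blocks $G_{st}\otimes G_{st}$. It represents the map $X\mapsto(\sum_tG_{st}X_tG_{st}^T)_s$.

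Since $\mathbb E[G_{st}X_tG_{st}^T]=(\operatorname{tr}X_t)I$, it suffices to prove

$$
\mathbb E\|\mathcal T-\mathbb E\mathcal T\|\le Cr\sqrt m .
$$

Let $G'$ be an independent copy of $G$, and let $\mathcal T'$ have blocks $G_{st}\otimes G'_{st}$. The matrices $G^{(\pm)}=(G\pm G')/\sqrt2$ are independent and standard Gaussian, and

$$
G_{st}\otimes G_{st}-G'_{st}\otimes G'_{st}=G^{(+)}_{st}\otimes G^{(-)}_{st}+G^{(-)}_{st}\otimes G^{(+)}_{st}.
$$

Jensen's inequality therefore gives $\mathbb E\|\mathcal T-\mathbb E\mathcal T\|\le2\mathbb E\|\mathcal T'\|$.

For $\mathbf s,\mathbf t\in[m]^p$, put

$$
\gamma(\mathbf s,\mathbf t)=\mathbb E\operatorname{tr}\big(G_{s_1t_1}G_{s_2t_1}^TG_{s_2t_2}\cdots G_{s_pt_p}G_{s_1t_p}^T\big).
$$

Wick's formula shows that $\gamma\ge0$, and Hölder's inequality gives $\gamma\le r\,\mathbb E\|G_{11}\|^{2p}$. Also $\sum\gamma=\mathbb E\operatorname{tr}(GG^T)^p$. Hence

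$$
\mathbb E\operatorname{tr}(\mathcal T'\mathcal T'^T)^p=\sum_{\mathbf s,\mathbf t}\gamma(\mathbf s,\mathbf t)^2\le mr^2\,\mathbb E\|G_{11}\|^{2p}\,\mathbb E\|G\|^{2p}.
$$

For a standard Gaussian $q\times q$ matrix and $p\le q$, the $L^{2p}$ norm of the operator norm is $O(\sqrt q)$. Take $p=r$. Since $m\le r^2$, the factor $(mr^2)^{1/2r}$ is bounded. Thus $\mathbb E\|\mathcal T'\|=O(r\sqrt m)$. ∎

### B.4 Proof of Theorem 2

**Upper bounds.** Take $X\succeq0$ with $\Phi_PX=\kappa X$ and $\|X\|_\mu=1$, and write $\ell=\ell(X)$. Propositions 4 and 5 give

$$
\kappa\le\kappa_k(1+\ell^2/k),\qquad\kappa\ell\le2\sqrt K\kappa_{\rm svd}\le8\sqrt K\kappa_k .
$$

For $x=\kappa/\kappa_k$, these imply $(x-1)x^2\le64K/k$. Hence $x\le1+4(K/k)^{1/3}$.

For $y=\kappa/\kappa_{\rm svd}$, they imply $y\le2\kappa/\kappa_1\le2+8K/y^2$. Hence $y\le2+2K^{1/3}$.

**Lower bounds.** Put $j=\lfloor(K/2k)^{1/3}\rfloor$. Since $\kappa/\kappa_k\ge1$ always, we may assume that $j$ exceeds any given absolute constant. Let $m=j^2$ and $r=kj$. Then $m\le r^2$ and $m(r+1)\le K$.

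Divide the communities into $m$ groups of sizes $K_t\ge r+1$. Let $\mu_t=1/m$, let $\pi_t$ be uniform on group $t$, and choose distinct pairs $(\theta_t,\delta_t)\in[1,2]^2$. Let $\Xi_t$ have $r$ real orthonormal columns, supported on group $t$ and orthogonal to its indicator. With the matrices of Proposition 6, set

$$
F=\sum_{s,t}\sqrt{\frac{K_sK_t}{\theta_s\delta_t}}\;\Xi_sG_{st}\Xi_t^T .
$$

Assumption 2 holds, and $P_{st}=\Xi_sG_{st}\Xi_t^T$.

Replacing $X_t$ by $\Xi_t^TX_t\Xi_t$ increases neither its rank nor its norm. Thus $m\kappa_k/2$ is the maximum of $\sum_{s,t}\operatorname{tr}(X_sG_{st}X_tG_{st}^T)$ over positive semidefinite $r\times r$ matrices of rank at most $k$ with $\sum_t\|X_t\|_F^2=1$.

Under the rank constraint, $(\sum_t\operatorname{tr}X_t)^2\le mk$. Without it, the choice $X_t=I/\sqrt{mr}$ gives $(\sum_t\operatorname{tr}X_t)^2=mr$. Proposition 6 now yields

$$
\frac\kappa{\kappa_k}\ge\frac{mr-Cr\sqrt m}{mk+Cr\sqrt m}=\frac{j-C}{1+C}.
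$$

This proves the first lower bound. The second follows from the case $k=1$ and $\kappa_{\rm svd}\le4\kappa_1$. ∎

## Appendix C. Proof of Theorem 3 (The Effect of Direction)

By scaling, assume $\|\theta\|_\mu=\|\delta\|_\mu=1$. Put $X^\theta=\sum_t\mu_t\theta_tX_t$ and $X^\delta=\sum_t\mu_t\delta_tX_t$. For Hermitian $X$,

$$
\langle X,\Phi_PX\rangle=2\operatorname{tr}(X^\theta P_0X^\delta P_0^T).\tag{11}
$$

### C.1 Proof of Parts (a) and (b)

Cauchy–Schwarz in (2) gives $\kappa_{\rm svd}\le\|P_0\|^2$. Equality holds for $u_t=\sqrt{\theta_t}\,u$ and $v_t=\sqrt{\delta_t}\,v$, where $u,v$ are leading singular vectors of $P_0$.

The Gram matrix of $\theta,\delta$ has eigenvalues $\rho$ and $2-\rho$. Hence $\|X^\theta\|_F^2+\|X^\delta\|_F^2\le\rho\|X\|_\mu^2$, and (11) gives $\kappa\le\rho\|P_0\|^2$.

If $P_0$ is normal, choose a unit vector $\xi$ with $|\xi^*P_0\xi|=\|P_0\|$. The rank-one family $X_t=(\theta_t+\delta_t)\xi\xi^*/\sqrt{2\rho}$ attains $\rho\|P_0\|^2$. When $K=2$, the relations $P_0\sqrt\pi=P_0^T\sqrt\pi=0$ force $P_0$ to be symmetric. ∎

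### C.2 Proof of Part (c)

We need a single matrix whose approximate commutant consists of scalars. The following lemma is proved in Appendix C.3.

**Lemma C.1.** *For every sufficiently large multiple $r$ of $4$, there is a real $r\times r$ matrix $T$ with $\|T\|\le1/2$ such that every Hermitian $Z$ satisfies*

$$
\min_{\zeta\in\mathbb R}\|Z-\zeta I\|_F\le C\|ZT-TZ\|_F ,
$$

*where $C$ is an absolute constant.*

Take $r=4\lfloor(K-1)/12\rfloor$. Put $D=(I-T^TT)^{1/2}$ and $D'=(I-TT^T)^{1/2}$. The Halmos dilation

$$
U=\begin{pmatrix}D&-T^T\\T&D'\end{pmatrix}
$$

is orthogonal. On a $3r$-dimensional subspace orthogonal to $\sqrt\pi$, define

$$
P_0=\Sigma\begin{pmatrix}0&D&-T^T\\0&T&D'\\0&0&0\end{pmatrix}\Sigma,\qquad\Sigma=\operatorname{diag}(I,\rho^{-1/4}I,I).
$$

Extend $P_0$ by zero, and let $F=\Pi^{-1/2}P_0\Pi^{-1/2}$. In (1) we may restrict each $X_t$ to this subspace.

**A sum of squares.** For Hermitian $X$, let $\mathcal A$ be the upper left $2r\times2r$ corner of $\Sigma X^\theta\Sigma$. Let $\mathcal B$ be the lower right $2r\times2r$ corner of $\Sigma X^\delta\Sigma$. By (11),

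$$
\langle X,\Phi_PX\rangle=2\operatorname{tr}(\mathcal AU\mathcal BU^T)=\|\mathcal A\|_F^2+\|\mathcal B\|_F^2-\|\mathcal AU-U\mathcal B\|_F^2 .
$$

In terms of $r\times r$ blocks, the sum of the first two terms is

$$
\|X^\theta_{11}\|_F^2+\|X^\delta_{33}\|_F^2+\frac{\|X^\theta_{22}\|_F^2+\|X^\delta_{22}\|_F^2}{\rho}+\frac{2\|X^\theta_{12}\|_F^2+2\|X^\delta_{23}\|_F^2}{\sqrt\rho}.
$$

This quadratic form has eigenvalue $1$ on the subspace $\mathcal D$ of families

$$
X_t=\operatorname{diag}\big(\theta_tZ_1,\ \rho^{-1/2}(\theta_t+\delta_t)Z_2,\ \delta_tZ_3\big),
$$

with $Z_1,Z_2,Z_3$ Hermitian. Its other eigenvalues belong to $\{0,(2-\rho)/\rho,\rho^{-1/2}\}$, so they are at most $\rho^{-1/2}$. Therefore

$$
\|X\|_\mu^2-\langle X,\Phi_PX\rangle\ge(1-\rho^{-1/2})\operatorname{dist}(X,\mathcal D)^2+\|\mathcal AU-U\mathcal B\|_F^2.\tag{12}
$$

On $\mathcal D$ we have $\mathcal A=\operatorname{diag}(Z_1,Z_2)$ and $\mathcal B=\operatorname{diag}(Z_2,Z_3)$. Let $X^0$ correspond to $Z_1=Z_2=Z_3=I$. Then $\langle X^0,\Phi_PX^0\rangle=\|X^0\|_\mu^2$, so $\kappa=1$.

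**Near-maximizers are close to multiples of $X^0$.** Suppose $\|X\|_\mu=1$ and $\langle X,\Phi_PX\rangle=1-\epsilon$. The implied constants below depend only on $\rho$.

Let $(Z_1,Z_2,Z_3)$ describe the projection of $X$ onto $\mathcal D$. By (12), this projection is within $O(\sqrt\epsilon)$ of $X$. The linear map $X\mapsto\mathcal AU-U\mathcal B$ has norm at most $\sqrt2$, so (12) also gives

$$
\|\operatorname{diag}(Z_1,Z_2)U-U\operatorname{diag}(Z_2,Z_3)\|_F=O(\sqrt\epsilon).
$$

Three blocks of this matrix are $Z_2T-TZ_2$, $Z_1D-DZ_2$ and $Z_2D'-D'Z_3$. By Lemma C.1, the first shows that $Z_2$ is within $O(\sqrt\epsilon)$ of some $\zeta I$. Since $D$, $D'$ and their inverses have norm at most $2$, the other two give the same conclusion for $Z_1$ and $Z_3$. Thus

$$
\operatorname{dist}(X,\mathbb RX^0)^2\le C(\rho)\,\epsilon.\tag{13}
$$

**Low-rank families are far from these multiples.** Every eigenvalue of $X^0_t$ has multiplicity at least $r$. If $X_t\succeq0$ has rank at most $k$, then

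$$
\operatorname{tr}(X_tX_t^0)\le\sqrt k\,\|X_t\|_F\|X_t^0\|\le\sqrt{k/r}\,\|X_t\|_F\|X_t^0\|_F .
$$

Hence $\operatorname{dist}(X,\mathbb RX^0)^2\ge1-k/r$. For large $K$ and $k\le K/4$, this is at least $1/5$. By (13), $\epsilon\ge1/(5C(\rho))$. ∎

### C.3 Proof of Lemma C.1

Let $q=r/4$, and let $S_1,S_2$ be independent uniform permutation matrices of order $q+1$. Consider the map $Z\mapsto\sum_{j=1}^2(S_jZS_j^T+S_j^TZS_j)$ on matrices orthogonal to $I$ and $\mathbf 1\mathbf 1^T$. By Bordenave and Collins (2019, Theorem 4), its norm tends in probability to $2\sqrt3$.

Restrict the permutations to $\mathbf 1^\perp$. Since $4-2\sqrt3>1/2$, for large $q$ we obtain orthogonal $q\times q$ matrices $V_1,V_2$ such that

$$
\sum_{j=1}^2\|ZV_j-V_jZ\|_F^2\ge\tfrac12\|Z\|_F^2\qquad\text{whenever }\operatorname{tr}Z=0.\tag{14}
$$

Put $T=(T_1+T_2)/14$, where

$$
T_1=\operatorname{diag}(I,2I,3I,4I),\qquad
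T_2=\begin{pmatrix}0&I&I&I\\-I&0&V_1&V_2\\-I&-V_1^T&0&0\\-I&-V_2^T&0&0\end{pmatrix}.
$$

Then $\|T\|\le(4+3)/14=1/2$.

Let $Z$ be Hermitian, and put $\eta=\|ZT-TZ\|_F$. Taking adjoints gives $\|ZT^T-T^TZ\|_F=\eta$. Since $T_1$ is symmetric and $T_2$ is antisymmetric, the commutators of $Z$ with both have Frobenius norm $O(\eta)$.

The commutator with $T_1$ shows that the off-diagonal blocks of $Z$ are $O(\eta)$. The first block row of the commutator with $T_2$ then shows that all diagonal blocks are within $O(\eta)$ of $Z_{11}$. Its blocks $(2,3)$ and $(2,4)$ give $\|Z_{11}V_j-V_jZ_{11}\|_F=O(\eta)$ for $j=1,2$. Applying (14) to the traceless part of $Z_{11}$ completes the proof. ∎
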